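# A short proof of a corrected winner-takes-all theorem for lateral inhibition fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krekelberg and Kok stated that a lateral inhibition field with binary neurons and a critically tuned bias emulates a winner-takes-all algorithm. As printed their theorem is false. We give counterexamples, and a short proof of a corrected version for continuous inputs that do not exceed the threshold. Under a weaker form of their inequality and a necessary condition on the long-range inhibition, a stationary state has at most one active region, provided no region is shorter than the range of excitation. A single region that is stable under shifts has a local maximum of the input in its closure. A neuron whose input reaches the threshold stays active after ignition, as long as the activity forms one continuously moving interval that was initially short enough.

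Kohonen's learning rule [3] begins by finding the neuron with the largest input, and one would like lateral inhibition to carry out this search. For step-like weights without inputs, uniqueness of the active region is shown in [7]. Krekelberg and Kok [4] took up difference-of-gaussians weights with inputs. Their proof uses Amari's classification of stationary states [1], a division into a near and a far field, and two informal arguments about the dynamics. Later work treats single regions under arbitrary inputs [5], and uniqueness in two dimensions for locally symmetric inputs [6]. We know of no other proof or correction of the theorem in [4].

The proof below needs neither the classification nor the division, and it quotes no earlier result. The method of examining the edges of a region, and the idea that a region drifts towards larger input, are Amari's [1, 2]. Testing the outermost edge, and following the first neuron to fire, are ideas from [4].

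The field has a neuron at every real $x$ and obeys

$$\tau\frac{\partial u}{\partial t}=-u+f,\qquad f(x,t)=\int_{R(t)}w(x-y)\,dy+h+s(x),\qquad R(t)=\{x\mid u(x,t)>0\}.$$

We call $f$ the *net input*, its integral term the *lateral input*, and the components of $R$ the *active regions*. A solution is a continuous $u$ that satisfies the equation in integrated form. Thus a neuron cannot switch on while $f\le0$, and cannot switch off while $f\ge0$. Our statements about the dynamics apply to every solution. We do not study existence or convergence of solutions.

The weights are

$$w(x)=m_+e^{-x^2/\sigma_+^2}+m_-e^{-x^2/\sigma_-^2}+w_\infty,$$

with $m_-<0$, $w_\infty<0$, $0<\sigma_+<\sigma_-$ and $w(0)>0$. On the positive axis $w'$ changes sign once, so $w$ falls to a minimum and then rises towards $w_\infty$. Let $a_m$ be the only positive zero of $w$. The function $W(x)=\int_0^xw$ increases to $W_m=W(a_m)$ and then decreases, passing through zero at a point $a_0>a_m$.

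Inputs are called *scale-invariant* in [4] if $s=\sum_i s_i\le|h|$, where the $s_i$ are continuous patterns with one maximum each, and a lower pattern lies below a higher one when their maxima are aligned. Theorem 7 of [4] assumes such inputs, $h=-W_m$, and

$$W(2a_m+a_{1/2})-W(a_0+a_{1/2})+W_m<0, \tag{1}$$

where $a_{1/2}>0$ solves $W(x+a_m)=W(x)$. The proof there spells out the conclusion as three claims: only one region is active, it surrounds a maximum of the input, and this maximum is the global one.

The theorem cannot be proved in that generality, because the first and third claims are false (Proposition 5). The argument in [4] takes three things for granted:

- Regions have length at least $a_m$, also when inputs are present.
- The estimate made at the beginning of the far field holds at all larger distances.
- The first region to appear suppresses all others.

We shall make the corresponding assumptions explicit. In place of (1) we use

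$$W(2a_m)<0\qquad\text{and}\qquad W_m+a_mw_\infty\le0. \tag{2}$$

The first inequality follows from (1): since $W$ decreases beyond $a_m$, (1) forces $2a_m>a_0$. The second follows from the far field estimate of [4], taken for two regions of length $a_m$ whose distance tends to infinity. So (2) asks no more than the original proof uses.

**Definition 1** *A stationary state is* wide *if each active region has length at least $a_m$. A state with a single region $(p,q)$ is* shift-stable *if $\xi\,[s(q+\xi)-s(p+\xi)]\le0$ for all small $|\xi|$.*

The two edges of a shifted region receive the same lateral input, so shift-stability says that a small shift is not reinforced. For smooth inputs it follows from linear stability of the edge motion. Indeed, linear stability requires the symmetric Jacobian of the net inputs at the edges, with respect to outward displacements, to be negative definite. Applied to a shift this gives $s'(q)<s'(p)$.

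**Lemma 2** *If (2) holds, then $F(d)=\int_d^{d+a_m}w<-W_m$ for all $d\ge a_m$.*

**Proof** Let $w$ have its minimum at $c>a_m$. The derivative $F'(d)=w(d+a_m)-w(d)$ is negative for $0\le d\le c-a_m$, increasing on $[c-a_m,c]$, and positive for $d\ge c$. So $F$ first decreases and then strictly increases. Hence either $F(d)\le F(a_m)=W(2a_m)-W_m$, or $F(d)<F(\infty)=a_mw_\infty$. Now apply (2). □

The third claim needs a starting rule, since the resting state $u=s+h\le0$ is stationary and nothing fires in it. We lift this state uniformly, to $u(x,0)=s(x)+h+\varepsilon$ with $\varepsilon>0$. If $\max s=|h|$, the neurons that fire for every $\varepsilon$ are exactly those with globally maximal input. A smaller maximum can be brought to $|h|$ by adding a constant background to $s$.

This brings us to the main theorem.

**Theorem 3** *Let $h=-W_m$ and let $s\le|h|$ be continuous.*

*(a) If (2) holds, a wide stationary state has at most one active region.*

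*(b) If a stationary state has a single region $(p,q)$ and is shift-stable, then $[p,q]$ contains a local maximum of $s$.*

*(c) Let $s(x^*)=|h|$ and start from a lifted resting state. Suppose that for $0\le t<T\le\infty$ the active set is one interval with continuously moving ends and initial length at most $a_0$. Then the global maximum $x^*$ is active for all $t<T$.*

**Proof** (a) Since $w_\infty<0$ and $u$ is finite, $R$ has finite measure. So there are finitely many regions. Let $(p,q)$ be the rightmost one. All other active neurons are at least $a_m$ away from $q$, and therefore inhibit $q$. If there is a second region, it contains an interval of length $a_m$ at some distance $d\ge a_m$ from $q$. Using $h+s\le0$ and Lemma 2,

$$0=u(q)\le W(q-p)+F(d)\le W_m+F(d)<0,$$

a contradiction.

(b) Both edges receive the lateral input $W(q-p)$, so $u(p)=u(q)=0$ gives $s(p)=s(q)$. If $s$ attains its maximum over $[p,q]$ at an interior point, we are done. Otherwise it attains it at $p$ and $q$. Then $s(q+\xi)\le s(p+\xi)\le s(q)$ for small $\xi>0$, so $q$ is a local maximum.

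(c) Write $R(t)=(p,q)$ and $l=q-p$. At a moment when $l>a_0$, the net input at both edges is at most $W(l)<0$. These two neurons therefore stay off for a while, during which $l$ cannot exceed its present value. It follows that $l$ never rises above $a_0$.

Now $x^*$ is active at $t=0$, and as long as it is active

$$f(x^*,t)=W(x^*-p)+W(q-x^*)\ge0,$$

because $W\ge0$ on $[0,a_0]$. So it cannot switch off. □

This is the whole proof. Scale-invariance was used only through $s\le|h|$. What remains concerns the added assumptions. First, when the highest pattern stands apart from the others, nothing needs to be assumed about the shape of the activity while it evolves.

**Proposition 4** *Let $h=-W_m$ and let $s\le|h|$ be continuous. Suppose $s$ vanishes on $[\alpha-a_m,\alpha]$ and $[\beta,\beta+a_m]$, strictly increases on $[\alpha,x^*]$ and strictly decreases on $[x^*,\beta]$. If $u(x,0)\le-\delta<0$ outside $(\alpha,\beta)$, no neuron outside this interval ever fires. If the field converges pointwise to a stationary state with a single region, that region contains $x^*$.*

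If $s(x^*)$ exceeds the supremum of $s$ outside $(\alpha,\beta)$, a suitable lift ignites $x^*$ and meets the initial condition.

**Proof** Suppose the activity has so far stayed in $(\alpha,\beta)$. An outside neuron within distance $a_m$ has $s=0$. All activity lies on one side of it, so its lateral input is at most $W_m$. A more distant neuron has lateral input at most $0$. In both cases $f\le0$, and so $u\le-\delta e^{-t/\tau}$ outside. Since always $f\le2W_m$, this margin keeps the outside silent for a further positive time. The confinement therefore never ends. A limiting region $(p,q)\subset(\alpha,\beta)$ has $s(p)=s(q)$, which forces $p<x^*<q$. □

Secondly, the added assumptions cannot simply be dropped. In the next statement *stable* means exponentially stable under uniformly small perturbations of $u$.

**Proposition 5** *Let $h=-W_m$. Each of the following occurs for some scale-invariant input with a strictly highest pattern.*

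*(i) If $W_m+a_mw_\infty>0$: a stable state with two regions of length $a_m$.*

*(ii) For every $w$: a stable state with two short regions.*

*(iii) For every $w$: a stable wide state whose only region misses the global maximum.*

*(iv) For every $w$: a lift that ignites only an interval of length less than $a_0$ around a point with $s=|h|$, after which that point is eventually switched off for good.*

**Proof** For (i)–(iii) we choose the active set first. Put $I=(d,d+l)$ and $L(x)=\int_Rw(x-y)\,dy$. We arrange that $L>0$ on $\overline R$ and $L<W_m$ outside $R$.

In (i) take $R=I\cup(-I)$, with $l=a_m$ and $d$ large. By concavity of $W$ on $[0,a_m]$, each interval gives its own neurons at least $W_m$. The contribution of the other interval tends uniformly to $a_mw_\infty>-W_m$. Outside $R$ the nearer interval contributes at most $W_m$ and the other a negative amount.

In (ii) take $R=I\cup(-I)$, with $d=l$, $4l<a_m$ and $2l\,w(0)<W_m$.

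In (iii) take $R=I$, with $a_m<l<a_0$ and $d>a_m$. On $\overline I$ we have $L(x)=W(x-d)+W(d+l-x)>0$. At distance $r\ge0$ outside $I$ we have $L=\int_r^{r+l}w<W_m$. In this case also $L<0$ for $x\le0$.

Since $L$ is continuous with a negative limit at infinity, these inequalities hold with a common margin $\delta>0$. Take a trapezium of height $W_m-\delta/2$ whose flanks have slopes $\pm k$ and take the value $W_m-L$ at the ends of $I$. Replace its flat top by a symmetric tent with apex below $W_m$, and call the result $s_1$. Let $s_2$ be $s_1(-x)$ with the apex raised to $W_m$. For large $k$ the supports are disjoint and the pair is scale-invariant.

Consider $u=L+s_1+s_2-W_m$. It vanishes at the edges of $R$, and $|u'|\ge k/2$ on the flanks through them. Away from these flanks it is at least $\delta/2$ in $R$ and at most $-\delta$ outside $R$. So $u$ is stationary with active set $R$.

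A perturbation of size $\rho<\delta/2$ changes the active set by measure at most $16\rho/k$. For large $k$ it therefore changes the lateral input by at most $\rho/2$. By Gronwall's inequality it decays at least as fast as $e^{-t/2\tau}$.

For (iv) let $b=2a_m/3$, so that $w(b)>0>w(2b)$. At $0$, $b$ and $2b$ place clusters $A$, $B$ and $C$ of $1$, $N$ and $N^2$ adjacent patterns of width $l$. Fix $N$ large. Then fix $l$ so small that the weights within and between clusters are within a factor two of $w(0)$, $w(b)$ or $w(2b)$, and all clusters together give a lateral input below $W_m$.

The patterns in $A$, $B$ and $C$ are translates of $g$, $(1-\eta^2)g$ and $(1-\eta)g$ respectively. Here $g$ has maximum $W_m$ and exceeds $W_m-\eta^3$ on its closed middle half, which we call the *core*. Take $\varepsilon=\eta^3$, with $\eta$ sufficiently small.

Initially only an interval in $A$ fires, and it includes the core. Neurons outside the clusters never fire, by the margin argument of Proposition 4. Those in $C$ need a time at least of order $\eta$ to fire, since $f\le2W_m$. Until then the core of $A$ sustains itself, and it ignites the cores of $B$ within a time $O(\eta^2)$. These stay active, because all three clusters excite $B$. They give $C$ an excitation of order $Nl$, against an inhibition $O(l)$ from $A$. So the cores of $C$ fire and stay active. They in turn give $A$ an inhibition of order $N^2l$, against an excitation $O(Nl)$. Hence $A$ falls silent for good. □

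Finally we check that (1) is compatible both with (2) and with case (i). For fixed $\gamma>0$ take

$$w(x)=(2n+1+\gamma)e^{-x^2/n}-2n\,e^{-x^2/2n}-\gamma .$$

As $n\to\infty$ this tends locally uniformly to $1-x^2$. Hence $a_m\to1$, $W_m\to\frac23$, $a_0\to\sqrt3$ and $a_{1/2}\to z=(\sqrt{33}-3)/6$. Since $\sqrt3+z>2$, the left side of (1) tends to

$$\tfrac23-\int_{\sqrt3+z}^{2+z}(x^2-1)\,dx<\tfrac23-3(2-\sqrt3)<0 .$$

For large $n$, therefore, (1) holds. The second condition in (2) then holds if $\gamma>\frac23$ and fails if $\gamma<\frac23$.

In conclusion, among the weights allowed by [4], the condition $a_m|w_\infty|\ge W_m$ is necessary and sufficient for wide stationary states to have at most one region under all scale-invariant inputs. Selection of the global maximum depends in addition on how the field is started and on the layout of the input. It would be interesting to know which overlapping inputs keep the activity in one interval, so that Theorem 3(c) applies for all time.

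**References**

[1] S-I. Amari. *Biological Cybernetics*, 27:77–87, 1977.

[2] S-I. Amari. *Bulletin of Mathematical Biology*, 42:339–364, 1980.

[3] T. Kohonen. *Biological Cybernetics*, 43:59–69, 1982.

[4] B. Krekelberg and J.N. Kok. *A lateral inhibition neural network that emulates a winner-takes-all algorithm*. Report, Utrecht University, 1992.

[5] S. Kubota, K. Hamaguchi and K. Aihara. *Neural Computing and Applications*, 18:591–602, 2009.

[6] I. Mikhailova and C. Goerick. *Biological Cybernetics*, 92:82–91, 2005.

[7] H. Ritter, T. Martinetz and K. Schulten. *Neural Computation and Self-Organizing Maps*. Addison-Wesley, 1991.
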